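# Choosing Attributes to Clean under Random Conflicts: An 8/9 Threshold for Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how well one can approximate the best set of attributes on which to run conflict resolution (CR). Each cell is overwritten at random with probability $\rho$, CR restores an overwritten cell with probability $\alpha$, and a model is trained on its expected loss and tested on clean data. For least squares with $\rho\le1/3$ and $1/2\le\alpha<1$, we show that cleaning every attribute attains $8/9$ of the best $R^2$ of any attribute set. Any larger ratio is NP-hard to achieve once $\alpha$ is a constant close enough to 1. The two bounds meet along a whole curve. In particular, at $\rho=10\%$ the best additive error achievable in polynomial time for all such $\alpha$ is $(\sqrt5-2)/4\approx0.059$, unless P = NP. For unregularized logistic regression scored by macro-$F_1$, every constant ratio is NP-hard, for every $\rho$ and $\alpha$. All results concern the selection of attributes, not of tuples.**

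## I. Introduction

Conflict resolution (CR) repairs inconsistent values in a dataset. Fan et al. [1] observe that an imprecise CR method can help a model more when it is applied to part of the training data than to all of it. They formulate the *influential attribute* problem (IA), which asks for the attributes whose cleaning yields the most accurate model. They prove IA NP-hard for a purpose-built model and CR rule.

They also state that their framework, which selects both attributes and tuples, reaches 63% of the optimal expected accuracy [1, Theorem 4]. That argument assumes representative validation sets, stable gains and faithful proxy models. It also treats the gain from cleaning as monotone and submodular. However, monotonicity can fail even when CR never damages a cell.

**Example 1:** Let 10% of the cells be overwritten at random, and let CR restore nearly all of them. There is a table with four attributes on which least squares reaches $R^2\approx0.508$ if two attributes are cleaned, but only $R^2\approx0.460$ if all four are (see Example 2). □

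How large can this advantage be? Can an efficient algorithm obtain it? What ratio should take the place of 63% for IA?

**Contributions & Organization.** We answer these questions for the random conflicts defined in Section II, with noise ratio $\rho$ and CR accuracy $\alpha$.

*(1) A guarantee (Section III).* For least squares with $\rho\le1/3$ and $1/2\le\alpha<1$, cleaning all attributes is an $8/9$-approximation for IA. This holds for every table, with numerical or categorical attributes. It is one of a family of bounds, which gives a curve relating the optimum to the accuracy of full cleaning.

*(2) A matching lower bound (Section IV).* Beating any point of that curve by a constant is NP-hard, for every fixed $\alpha$ close enough to 1. Thus, in the worst case over $\alpha$, no efficient selection of attributes improves on cleaning all of them, unless P = NP.

*(3) Classification (Section V).* For logistic regression and macro-$F_1$, it is NP-hard to tell an optimum near 1 from an optimum near 0, even with perfect CR.

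Section VI discusses related work and Section VII concludes. Complete proofs are in the appendix.

**Novelty.** To our knowledge, these are the first matching approximation bounds for IA. The guarantee needs no validation set, retraining or submodularity. The lower bounds use standard learners, and a CR method that only restores true values.

## II. Influential Attributes under Random Conflicts

Consider a clean table $\mathcal D$ with attributes $\mathcal R=\{A_1,\dots,A_d\}$ and a nonconstant label $Y$. Duplicate tuples are allowed, and expectations refer to a uniformly random tuple.

**Conflicts.** We formalize the random noise injector and the $\alpha$-accurate CR of [1] as follows. Fix rational $\rho\in(0,1)$ and $\alpha\in(0,1]$. Independently with probability $\rho$, each non-label cell is overwritten by the value of the same attribute in a random tuple of $\mathcal D$. *Cleaning* a set $\mathcal S\subseteq\mathcal R$ restores each overwritten cell of these attributes, independently with probability $\alpha$. A cell therefore ends up not overwritten with probability
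$$q_0=1-(1-\alpha)\rho\ \text{ in }\mathcal S,\qquad q_1=1-\rho\ \text{ outside }\mathcal S .$$

**Training.** The model minimizes its expected loss over this noise, and is evaluated on $\mathcal D$. This is the limit of training on many independently corrupted copies of $\mathcal D$.

**Accuracy.** Least squares fits $\theta_0+\sum_j\langle\theta_j,\phi_j(A_j)\rangle$. The encoders $\phi_j$ are fixed and arbitrary, *e.g.,* the identity or one-hot encoding. We write
$$\mathsf{acc}(\mathcal S)=1-\mathrm{MSE}/\mathrm{Var}(Y)$$
for its $R^2$ on $\mathcal D$. For a binary label this is the Brier skill score.

**Problem.** IA is stated as follows.

- *Input:* $\mathcal D$ and the encoders.
- *Output:* A set $\mathcal S\subseteq\mathcal R$.
- *Objective:* Maximize $\mathsf{acc}(\mathcal S)$. The maximum is denoted by $\mathsf{OPT}$.

*Full cleaning* outputs $\mathcal S=\mathcal R$ and never reads $\mathcal D$. Our lower bounds hold even though the algorithm is given the clean table. They also hold when the dirty table and the output of CR are listed explicitly, as in [1] (Appendix D).

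**The curve.** For $c\in(0,1/2]$, define
$$\mathsf{hi}(c)=\frac{(1+c)^3(1-2c)}{(1+2c)(1-c)},\qquad \mathsf{lo}(c)=1-\frac{c(1+2c)^2}{4(1-c)} .$$
Both vanish at $c=1/2$, and
$$\frac{\mathsf{lo}(c)}{\mathsf{hi}(c)}=\frac{(1+2c)(4+3c+2c^2)}{4(1+c)^3}\longrightarrow\frac89\quad\text{as }c\to\tfrac12 .$$

| $c$ | 0.45 | 0.4 | $(\sqrt5-1)/4$ | 0.2 | 1/9 |
|---|---|---|---|---|---|
| $\mathsf{hi}(c)$ | 0.292 | 0.508 | 0.766 | 0.926 | 0.982 |
| $\mathsf{lo}(c)$ | 0.262 | 0.460 | 0.707 | 0.878 | 0.953 |

TABLE I: Points on the curve

Throughout, we abbreviate
$$C=1+c,\qquad w=1+2c,\qquad \Gamma=8cC^2/w^3,\qquad U(t)=C^2/w-\Gamma t^2 .$$

## III. A Performance Guarantee for Full Cleaning

**Theorem 1:** *Let $\rho\le1/3$, $1/2\le\alpha<1$ and $\rho/(1-\rho)\le c\le1/2$. For least squares, every table and every $\mathcal S\subseteq\mathcal R$ satisfy*
$$\mathsf{acc}(\mathcal S)\le C^2/w-\Gamma\,\bigl(1-\mathsf{acc}(\mathcal R)\bigr).\tag{1}$$
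*In particular:*

*(a) $\mathsf{acc}(\mathcal R)\ge\frac89\,\mathsf{OPT}$;*

*(b) if $\mathsf{OPT}\ge\mathsf{hi}(c)$, then $\mathsf{acc}(\mathcal R)\ge\mathsf{lo}(c)$; and*

*(c) if $\rho\le\sqrt5-2$, then $\mathsf{OPT}-\mathsf{acc}(\mathcal R)\le(\sqrt5-2)/4$.* □

**Proof sketch:** Split the fitted parameters into their cleaned and uncleaned parts. We keep only one fact about $\mathcal S$, namely that these parts are orthogonal. With a Lagrange multiplier for this constraint, the problem separates over the eigenvectors of the feature covariance. One inequality in two real variables then bounds every term (Appendix A). □

**Remark about Theorem 1.** At the noise ratio $\rho=10\%$ used in [1], part (b) covers every optimum between 0 and 0.98.

For additive errors, the same curve has a short proof. This version also lets CR help some attributes and harm others.

**Proposition 2:** *Suppose instead that all attributes are numerical and carry independent zero-mean additive errors. Each attribute has one positive error variance if it is cleaned and another if it is not. Let $\mathcal S^*$ consist of the attributes whose variance is lowered by cleaning. Then (1) holds for all $c\in(0,1/2]$, with $\mathcal S^*$ in place of $\mathcal R$.* □

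**Proof:** View the centered attributes $X_j$ and the standardized label $y$ as vectors in $L^2(\mathcal D)$. With error variances $s_j$, the fit is a ridge regression with residual $T_{\mathcal S}\,y$, where $T_{\mathcal S}=(I+\sum_jX_jX_j^\top/s_j)^{-1}$. Hence $\mathsf{acc}(\mathcal S)=\langle y,(I-T_{\mathcal S}^2)y\rangle$ and $0\prec T_{\mathcal S^*}\preceq T_{\mathcal S}\preceq I$.

Let $h(t)=C^2\bigl(1-2c/(w-t)\bigr)$. Since matrix inversion reverses order, $h(T_{\mathcal S})\preceq h(T_{\mathcal S^*})$. On $[0,1]$ we have $1-t^2\le h(t)\le U(t)$, because $(1+t)(w-t)\le C^2$ and $(w-t)(U-h)=\Gamma t(w-2t)^2/4$. Thus $I-T_{\mathcal S}^2\preceq U(T_{\mathcal S^*})$, which gives (1). □

## IV. A Matching Lower Bound

**Example 2:** Take $x=\bigl(5/\sqrt{18},\,1/3\bigr)$ and the target $y=\bigl(\sqrt{1/3},\sqrt{2/3}\bigr)$. Ridge regression with unit penalty on the single column $x$ has accuracy $\mathsf{hi}(0.4)\approx0.508$. Adding a column $(M,0)$ lowers this to $\mathsf{lo}(0.4)=0.46$ as $M\to\infty$. Lemma 7 in Appendix B simulates each column by two attributes, and this yields Example 1. The vectors (6) in that appendix give such a four-attribute table for every point of the curve. □

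In this example the harmful column is easy to spot. The next theorem shows that it can be hidden.

**Theorem 3:** *Fix $\rho\in(0,1)$, $c\in(0,1/2)$ and $\epsilon>0$. There is $\alpha_0<1$ such that, for every fixed $\alpha\in[\alpha_0,1)$, it is NP-hard to distinguish*
$$\mathsf{OPT}\ge\mathsf{hi}(c)-\epsilon\qquad\text{from}\qquad\mathsf{OPT}\le\mathsf{lo}(c)+\epsilon$$
*for least squares on numerical attributes.* □

**Proof sketch:** We reduce from Label Cover, and spread both columns of Example 2 over many columns. If the instance is satisfiable, deleting a small fraction of the columns removes the harmful direction and keeps the useful one. Otherwise, every set of columns that retains the useful direction also reproduces the harmful one at almost no cost. The matrix has bounded norm, which lets us simulate deletion with a constant $\alpha$ (Appendix B). □

**Remark about Theorem 3.** (1) The value $\mathsf{acc}(\mathcal S)$ is computable in polynomial time. So, unless P = NP, the constants in Theorem 1(a) and (c) are the best that any polynomial-time algorithm can guarantee for all $\alpha\in[1/2,1)$. For (a) let $c\to1/2$, and for (c) take $c=(\sqrt5-1)/4$.

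(2) The ratio $8/9$ is approached where the optimum is small. The gap persists for accurate models. For instance, at $\rho=10\%$, suppose that some attribute set reaches $R^2\ge0.7663$. Full cleaning then reaches $0.707$, and finding a set that reaches $0.708$ is NP-hard for $\alpha$ near 1.

(3) The constant $\alpha_0$ depends on $\rho$, $c$ and $\epsilon$, but not on the size of the table.

## V. Classification Accuracy

Theorem 1 scores real-valued predictions by squared error. No such guarantee is available for the macro-averaged $F_1$ that [1] uses for classifiers.

**Theorem 4:** *Fix $\rho\in(0,1)$, $\alpha\in(0,1]$ and $\epsilon\in(0,1/2)$. Consider unregularized logistic regression with numerical attributes and a binary label. It is NP-hard to distinguish tables on which some $\mathcal S$ has macro-$F_1$ at least $1-\epsilon$ from tables on which every $\mathcal S$ has macro-$F_1$ at most $\epsilon$. On tables of the first kind, it is NP-hard to find an $\mathcal S$ with macro-$F_1$ above $\epsilon$.* □

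**Proof sketch:** We reduce from Max-Cut. Weak correlations between the attributes make one linear function of the fitted parameters equal to a cut value minus a threshold, up to scaling and a small error. Almost all tuples are classified by the sign of this function (Appendix C). □

**Remark about Theorem 4.** Unless P = NP, no polynomial-time attribute selector reaches 63% of the optimal macro-$F_1$ on all inputs. So assumptions such as those in [1] cannot simply be dropped. Our tables place most tuples near the decision boundary, so guarantees under a margin condition are not excluded.

## VI. Related Work

We group earlier work by topic.

**Data cleaning for ML.** CleanML [2] measures the effect of cleaning on classifiers, and COMET [3] recommends attributes to clean one at a time. The closest work is [1], which supplies the problem IA, the notion of $\alpha$-accurate CR and the 63% target. For tuples, [4] proves hardness of choosing training points to delete under SGD, and [5] exhibits failures of greedy influence-based selection.

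This work differs in two respects. (1) It gives a ratio for IA together with a matching hardness result. (2) It isolates attribute selection under independent noise. It thus does not contradict the experimental gains in [1], which also involve tuple selection, finite samples and real CR tools.

**Noise and feature selection.** It is known that training on noisy features acts as regularization [6], [7], and we use this fact. Subset selection for regression has guarantees under approximate submodularity [8] and strong hardness results [9]. There the difficulty comes from a limit on the number of features, and an extra feature never worsens the fit. IA has no such limit, and its difficulty comes entirely from the lack of monotonicity. Ridge regression on a subset of the features is studied for risk-preserving sampling in [10] and for strategic agents in [11].

**Techniques.** Squaring does not preserve the order of positive matrices, and Kantorovich-type inequalities quantify this failure (see [12]). Proposition 2 is an argument of that kind. The multiplier in Theorem 1 is a standard Lagrangian relaxation [13]. Lemma 5 follows the encodings of Label Cover by set systems [14] and by linear equations [15]. The additional properties we need are a bounded matrix norm and short coefficient vectors.

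## VII. Conclusion

For least squares under random conflicts with $\rho\le1/3$, the approximation threshold of IA over $\alpha\in[1/2,1)$ is $8/9$, unless P = NP, and full cleaning attains it. For logistic regression scored by macro-$F_1$, no constant ratio is achievable unless P = NP.

We have not determined the least-squares threshold for a single moderate $\alpha$, for $\rho>1/3$, or when tuples are selected as well.

## Appendix

### A. Proof of Theorem 1

The proof has four steps.

**(S1) Normal equations.** Overwriting preserves the distribution of each column. After affine changes of the encoders and the label, we may assume that each $\phi_j(A_j)$ has mean 0 and identity covariance, and that $Y$ has mean 0 and variance 1. The intercept is then 0.

Let $\Sigma$ be the covariance of the stacked clean features, and $b$ their covariance with $Y$. Let $Q$ be diagonal, with $q_0$ on the coordinates of $\mathcal S$ and $q_1$ elsewhere. The noisy features have covariance $Q\Sigma Q+I-Q^2\succ0$, and their covariance with $Y$ is $Qb$. So the fitted vector $\theta$ satisfies
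$$(\Sigma-I)Q\theta+Q^{-1}\theta=b,\qquad \mathsf{acc}(\mathcal S)=2\langle b,\theta\rangle-\theta^\top\Sigma\theta .$$
Write $\theta=u+v$, with $u$ supported on $\mathcal S$ and $v$ outside it. Put $k_i(\lambda)=q_i(\lambda-1)+1/q_i$ for $i\in\{0,1\}$; these are positive for $\lambda\ge0$. Then
$$k_0(\Sigma)u+k_1(\Sigma)v=b,\qquad\langle u,v\rangle=0 .$$

**(S2) Relaxation.** Pass to an orthonormal eigenbasis of $\Sigma$. For any $\tau>0$,
$$\mathsf{acc}(\mathcal S)=\sum_i\bigl(2b_i\theta_i-\lambda_i\theta_i^2+2\tau u_iv_i\bigr).$$
If $\lambda_i=0$, then $b_i=0$ and $u_iv_i\le0$, so the term is at most 0.

For $\lambda=\lambda_i>0$, put $m_i=b_i^2/\lambda$, $t=t_i=1-\lambda/k_0$, $g=k_1-k_0$ and $\zeta=v_i/k_0$. Then $u_i=b_i/k_0-k_1\zeta$ and $\theta_i=b_i/k_0-g\zeta$. The term equals
$$m_i(1-t^2)+2b_i(\tau-tg)\zeta-(\lambda g^2+2\tau k_0k_1)\zeta^2 .$$
Maximizing over $\zeta$ bounds it by
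$$m_i\left[1-t^2+\frac{(1-t)(\tau-tg)^2}{(1-t)g^2+2\tau k_1}\right].\tag{2}$$
For full cleaning $v=0$, and so $\mathsf{acc}(\mathcal R)=\sum_im_i(1-t_i^2)$.

Now let
$$\lambda_*=1+\frac1{q_0q_1},\qquad g_0=(q_0-q_1)\lambda_*,\qquad z=\frac{\lambda}{\lambda_*},\qquad \tau=cg_0 .$$
Then $g=g_0(1-z)$. Since $k_0\ge q_0\lambda$ and $q_1/(q_0-q_1)\ge(1-\rho)/\rho\ge1/c$, we have
$$k_1=g+k_0\ge g_0\Bigl(1+\frac{zq_1}{q_0-q_1}\Bigr)\ge g_0(1+z/c).$$
Hence the bracket in (2) is at most
$$L(t,z)=1-t^2+\frac{(1-t)\bigl(c-t(1-z)\bigr)^2}{V}=\frac{(1-t)(C^2+2Ctz+z^2)}{V},$$
where
$$V=(1-t)(1-z)^2+2c+2z=w-t+2tz+(1-t)z^2>0 .$$

We also need the range of $(t,z)$. With $\lambda_\circ=1+1/q_0$, we have $t=(1-q_0)(\lambda_\circ-\lambda)/k_0$. From $q_1\ge2/3$ we get $\frac34\lambda_*\le\lambda_\circ\le\lambda_*$. From $\alpha\ge1/2$ we get $(1-q_0)/q_0\le c/2$. Using $k_0\ge q_0\lambda$ again, one of the following holds:
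$$0\le t\le1\ \text{ and }\ 0\le z\le1;\qquad\text{or}\qquad z\ge\tfrac34\ \text{ and }\ 0<-t\le\frac c2\Bigl(1-\frac3{4z}\Bigr).\tag{3}$$

**(S3) A scalar inequality.** We show that $L(t,z)\le U(t)$ under (3). We use three facts:
$$U(0)=1+\frac{c^2}{w},\qquad U(1)=\frac{C^2(1-2c)^2}{w^3}\ge0,\qquad \Gamma w=2C(1-w^{-2})\le\frac{3C}2 .$$
Write $U=U(t)$. Expanding $E(z)=V\cdot(U-L)$ gives
$$E(z)=\tfrac14\Gamma t(w-2t)^2+2tz\bigl(U-(1-t)C\bigr)+(1-t)(U-1)z^2 .\tag{4}$$

*Case 1: $t\ge0$ and $U\le1$.* Here $E$ is concave in $z$, and $E(0)\ge0$. Moreover,
$$U=(1-t^2)U(0)+t^2U(1)\ge(1-t^2)\Bigl(1+\frac{c^2}w\Bigr)\ge1-t^2+\frac{(1-t)c^2}{2C}=L(t,1).$$
So $E(1)\ge0$, and $E\ge0$ on $[0,1]$.

*Case 2: $t\ge0$ and $U>1$.* Here $\Gamma t^2<c^2/w$. The last term of (4) is nonnegative. The other two sum to $tG(z)$, where $G$ is affine, $G(0)\ge0$, and
$$G(1)=2Cc^2/w-\Gamma t^2+t(2C-\Gamma w)\ge0 .$$
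So again $E\ge0$ on $[0,1]$.

*Case 3: $t=-s<0$.* As $s\le c/2$, we have $\Gamma s^2\le\frac9{16}c^2/w$, and hence $U-1\ge\frac7{32}c^2$. We also have $V=w+z^2+s(1-z)^2\ge w+z^2$ and
$$V\cdot(L-1)=c^2+sc(2+c-2z)-2s^2zC .$$
Since $(U-1)w=c^2-\Gamma ws^2$, it follows that
$$E\ge(U-1)z^2+s^2(2zC-\Gamma w)-sc(2+c-2z).$$
As $z\ge3/4$, the first term is at least $\frac{63}{512}c^2$ and the second is nonnegative. The subtracted term is at most 0 if $z\ge5/4$. Otherwise, by (3), it is at most
$$c^2\,\frac{(z-3/4)(5/4-z)}{z}\le\frac{c^2}{12}<\frac{63}{512}c^2 .$$
Thus $E\ge0$.

**(S4) Summation.** The sum $\sum_im_i$ is the variance of the projection of $Y$ onto the clean features, so it is at most 1. Add one more index with weight $1-\sum_im_i$ and with $t=1$. The weights now sum to 1, and $\sum_im_it_i^2=1-\mathsf{acc}(\mathcal R)$. Since $U(1)\ge0$,
$$\mathsf{acc}(\mathcal S)\le\sum_im_iU(t_i)=C^2/w-\Gamma\bigl(1-\mathsf{acc}(\mathcal R)\bigr).$$

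Part (a) is the case $c=1/2$, where $C^2/w=\Gamma=9/8$. Part (b) follows from the identity $\mathsf{hi}(c)=C^2/w-\Gamma(1-\mathsf{lo}(c))$. For part (c), take $c=(\sqrt5-1)/4$. This value is admissible when $\rho\le\sqrt5-2$, and it gives $\Gamma=1$ and $C^2/w-1=(\sqrt5-2)/4$. □

### B. Proof of Theorem 3

We use the following form of the PCP and parallel repetition theorems [16]–[18].

**Label Cover.** *For every $\gamma>0$ there are constants $k$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph with $m$ edges and all degrees in $[1,\Delta]$, together with a map $\pi_E:[k]\to[k]$ for each edge $E=(u,v)$. A labeling $\ell$ satisfies $E$ if $\pi_E(\ell(u))=\ell(v)$. The task is to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than $\gamma m$.*

The reduction has three steps. Matrix norms are spectral norms.

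**(S1) Hiding a direction.**

**Lemma 5:** *Let $\delta=1/J$ for an integer $J\ge2$. There is a constant $K_\delta$ for which the following problem is NP-hard. The input is a coordinate vector $e$ and $N\ge2/\delta^2$ rational vectors $z_1,\dots,z_N$, which form a matrix of norm at most $K_\delta$. The task is to distinguish two cases.*

- *Yes: some $\bar e$ with $\|\bar e-e\|\le\delta$ is orthogonal to at least $(1-\delta)N$ of the $z_j$.*
- *No: for every $I\subseteq[N]$ with $|I|\ge\delta N$, we have $e=\sum_{j\in I}\beta_jz_j$ for some $\beta$ with $\|\beta\|\le\delta$.*

**Proof:** Choose $s$ with $(1-\delta/2)^s\le\delta/4$, and take Label Cover with $\gamma=\delta/(4s^2)$. Constants in this proof depend only on $\delta$.

The space has an orthonormal basis consisting of $e$ and a *label vector* $e_{u,a}$ for each vertex $u$ and label $a$. Let $\nu=\delta/(2\lceil\sqrt m\rceil)$. For each edge $E=(u,v)$ and each $T\subseteq[k]$, put
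$$h_{E,T}=\sum_{b\in T}e_{v,b}+\sum_{a:\,\pi_E(a)\notin T}e_{u,a}-\nu e .$$
Form a random combination $z$ of the $2^k$ vectors $h_{E,T}$ and the $2k$ label vectors of $u$ and $v$, with independent coefficients:

- each $h_{E,T}$ has a coefficient uniform in $[8J]$;
- each label vector has coefficient 0 with probability $1-\delta/2$, and otherwise a coefficient uniform in $[8J]$.

This experiment can be realized with a constant number $n_0\ge2J^2$ of equally likely outcomes. List all the outcomes for all edges, so that $N=n_0m$.

The resulting matrix has norm $O(1)$. Indeed, the row of $e$ has $O(m)$ entries of size $O(\nu)$. The rest of the matrix has $O(1)$ nonzero entries per row and per column, each of size $O(1)$.

*Completeness.* Let $\ell$ satisfy all edges, and put $\bar e=e+\nu\sum_ue_{u,\ell(u)}$, summing over all vertices. Then $\|\bar e-e\|\le\nu\sqrt{2m}\le\delta$, and $\bar e$ is orthogonal to every $h_{E,T}$. So $\bar e\perp z$ whenever $e_{u,\ell(u)}$ and $e_{v,\ell(v)}$ both get coefficient 0. This has probability at least $1-\delta$.

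*Soundness.* Let $|I|\ge\delta N$. Call an edge *active* if $I$ contains at least $\delta n_0/2$ of its vectors. At least $\delta m/2$ edges are active. For an active edge $E$, let $W_E$ be the span of its vectors in $I$. Let $W_E^\perp$ be the orthogonal complement of $W_E$ within the span of $e$ and the $2k$ label vectors of $E$.

Each $r\in W_E^\perp$ is orthogonal to $z$ with probability at least $\delta/2$. If $\langle r,h_{E,T}\rangle\ne0$ for some $T$, this probability would be at most $1/(8J)=\delta/8$. If $r$ had $s$ or more nonzero label coordinates, it would be at most $(1-\delta/2)^s+\delta/8<\delta/2$. So neither happens.

A generic vector of $W_E^\perp$ is nonzero in every coordinate in which some vector of $W_E^\perp$ is nonzero. It follows that $W_E$ contains every $h_{E,T}$, and misses fewer than $s$ of the label vectors of $E$.

For each vertex $u$ on an active edge, fix one such edge $E_u$, and let $\mathrm{list}(u)=\{a:e_{u,a}\notin W_{E_u}\}$. Call an active edge $E=(u,v)$ *refuted* if $\pi_E(\mathrm{list}(u))\cap\mathrm{list}(v)=\emptyset$. Choosing labels at random from the nonempty lists satisfies each unrefuted active edge with probability at least $1/s^2$. So there are at most $\gamma s^2m=\delta m/4$ unrefuted active edges, and at least $\delta m/4$ refuted ones.

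For a refuted edge, take $T=\pi_E(\mathrm{list}(u))$. Every label vector occurring in $h_{E,T}$ lies in $W_{E_u}$ or $W_{E_v}$. Hence
$$\nu e\in W_E+W_{E_u}+W_{E_v}.$$
In the basis formed by $\nu e$ and the label vectors, this says that a linear system of size $O(1)$ with integer entries $O(1)$ is solvable. By Cramer's rule it has a solution with entries $O(1)$.

Average these representations of $\nu e$ over the refuted edges. Each $z_j$ occurs in at most $2\Delta$ of them, so each averaged coefficient is $O(1/m)$. We obtain $e=\sum_{j\in I}\beta_jz_j$ with $\|\beta\|=O\bigl(\sqrt N/(m\nu)\bigr)=O(1)$. Finally, multiply all the $z_j$ by a large constant, which makes $\|\beta\|\le\delta$ and preserves completeness. □

**(S2) Ridge regression with deleted columns.** Given a matrix $X$, a unit vector $y$ and a set $P$ of columns, let $\beta$ minimize $\|y-X\beta\|^2+\|\beta\|^2$ among vectors supported on $P$. Write $r_P=y-X\beta$, and let $X_P$ be $X$ with the other columns set to zero. Then
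$$\beta=X_P^\top r_P,\qquad(I+X_PX_P^\top)r_P=y,\qquad\|r_P\|^2+\|\beta\|^2\le1 .\tag{5}$$

Take an instance of Lemma 5, and add a new coordinate vector $f$. Fix rational vectors $x=x_ee+x_ff$ and $y=y_ee+y_ff$, with nonnegative coordinates and $\|y\|=1$. Let $M=\lceil\sqrt{2N}\rceil$, and let $X$ have the $2N$ columns $z_j\pm x/M$. Then $\|X\|\le\sqrt2K_\delta+\|x\|$.

**Lemma 6:** *With constants that depend only on $x$, the following hold.*

- *In the Yes case, some $P$ has $\|r_P-(I+xx^\top)^{-1}y\|=O(\delta)$.*
- *In the No case, every $P$ has $\|r_P\|\ge y_f/(1+x_f^2)-O(\sqrt\delta)$.*

**Proof:** *Yes case.* Let $P$ contain both columns of each $z_j$ that is orthogonal to $\bar e$. Then
$$X_PX_P^\top=2\sum_{z_j\perp\bar e}z_jz_j^\top+\kappa xx^\top,\qquad\kappa=|P|/M^2 .$$
Here $1-2\delta\le\kappa\le1$, because $N\ge2/\delta^2$. Write $(I+xx^\top)^{-1}y=r_ee+r_ff$, and put $r'=r_e\bar e+r_ff$. This vector is orthogonal to every $z_j$ in the sum. So
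$$(I+X_PX_P^\top)r'=(I+\kappa xx^\top)r'=y+O(\delta).$$
By (5), $\|r_P-r'\|=O(\delta)$, and the claim follows.

*No case.* Fix $P$, and write $r=r_P$. Let $\omega\in\{\pm1/M\}^{2N}$ list the coefficients of $x$ in the columns, so that $\|\omega\|\le1$. Put $\xi=\langle\omega,\beta\rangle$. Then $\langle r,f\rangle=y_f-x_f\xi$. It therefore suffices to show that
$$\xi\le\frac{x_fy_f}{1+x_f^2}+O(\sqrt\delta).$$
Let $I$ be the set of indices $j$ that have a column in $P$. If $|I|<\delta N$, then $\xi^2\le|P|/M^2\le\delta$, and we are done.

Otherwise, Lemma 5 gives $\beta'$ supported on $P$ with $\|\beta'\|\le\delta$ and $X\beta'=e+\langle\omega,\beta'\rangle x$. By (5),
$$\langle r,e\rangle=\langle\beta,\beta'\rangle-\langle\omega,\beta'\rangle\langle r,x\rangle=O(\delta).$$
Using (5) once more,
$$\xi^2\le\|\beta\|^2=\langle r,y\rangle-\|r\|^2\le O(\delta)+y_f\langle r,f\rangle-\langle r,f\rangle^2=O(\delta)+(y_f-x_f\xi)x_f\xi .$$
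Thus $(1+x_f^2)\xi^2-x_fy_f\xi\le O(\delta)$, which gives the bound. □

**(S3) Simulating deletion by conflicts.**

**Lemma 7:** *Fix $\rho\in(0,1)$ and $K>0$, and fix $\alpha<1$ close enough to 1. Given a rational matrix $X$ with $\|X\|\le K$ and a rational unit vector $y$, one can build in polynomial time a table with two numerical attributes for each column of $X$, such that every $\mathcal S$ satisfies*
$$\mathsf{acc}(\mathcal S)=1-\|r_P\|^2+O(\sqrt{1-\alpha}).$$
*Here $P$ is the set of columns with both attributes in $\mathcal S$. The hidden constant depends only on $\rho$ and $K$.*

**Proof:** Let $p_i=q_i^{-2}-1$. Choose a rational $\sigma>0$ with $|2\sigma^2/p_0-1|\le\sigma\le\sqrt{p_0}$. Then $\sigma=O(\sqrt{1-\alpha})$.

For each column $X_j$, add a new coordinate vector $F_j$ and define two attributes $A_j^\pm=F_j\pm\sigma X_j$. The label is $y$. For each coordinate, the table contains the tuple formed by that coordinate of all these vectors, and also its negation. All means are then 0, and covariances are proportional to inner products.

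Let $\psi_j^\pm$ be the fitted coefficient of $A_j^\pm$ multiplied by $q_0$ if that attribute is cleaned, and by $q_1$ otherwise. Let $p_j^\pm$ be $p_0$ or $p_1$ accordingly. Put $\beta_j=\sigma(\psi_j^+-\psi_j^-)$ and $n_j=1+\sigma^2\|X_j\|^2$. Up to a constant factor, the expected training loss is
$$\|y-X\beta\|^2+\sum_j\Bigl[(\psi_j^++\psi_j^-)^2+n_jp_j^+(\psi_j^+)^2+n_jp_j^-(\psi_j^-)^2\Bigr].$$
At the optimum, $r=y-X\beta$ has norm at most 1, and
$$\begin{pmatrix}1+n_jp_j^+&1\\1&1+n_jp_j^-\end{pmatrix}\begin{pmatrix}\psi_j^+\\\psi_j^-\end{pmatrix}=\sigma\langle r,X_j\rangle\begin{pmatrix}1\\-1\end{pmatrix}.$$

For $j\in P$, this gives $\psi_j^-=-\psi_j^+$ and
$$\beta_j=\frac{2\sigma^2}{n_jp_0}\langle r,X_j\rangle=(1+O(\sigma))\langle r,X_j\rangle .$$
For $j\notin P$, one diagonal entry is at least $1+p_1$ and the other is at least 1. So the least eigenvalue is bounded below in terms of $\rho$ alone, and $|\psi_j^\pm|=O(\sigma|\langle r,X_j\rangle|)$. Since $\|X^\top r\|\le K$, the vector of all these coefficients has norm $O(\sigma)$.

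It follows that $\beta=X_P^\top r+O(\sigma)$. Hence $(I+X_PX_P^\top)r=y+O(\sigma)$, and $r=r_P+O(\sigma)$ by (5).

On clean data, the terms $F_j$ cancel for $j\in P$. The other attributes contribute $O(\sigma)$, because the matrix of attributes has norm $O(1)$. The clean prediction is therefore $X\beta/q_0+O(\sigma)=y-r_P+O(\sigma)$. □

**Completing the proof.** Consider the vectors $x$ and $y$ with nonnegative coordinates given by
$$x_e^2=\frac1{cw},\qquad x_f^2=\frac{1-2c}{w},\qquad y_e^2=\frac{1-2c}{1-c},\qquad y_f^2=\frac c{1-c}.\tag{6}$$
They satisfy
$$\|y\|=1,\qquad\|x\|^2=\frac{1-c}c,\qquad\langle x,y\rangle^2=\frac{C^2(1-2c)}{cw(1-c)},\qquad1+x_f^2=\frac2w .$$
Consequently,
$$1-\|(I+xx^\top)^{-1}y\|^2=(1-c^2)\frac{\langle x,y\rangle^2}{\|x\|^2}=\mathsf{hi}(c),\qquad 1-\frac{y_f^2}{(1+x_f^2)^2}=\mathsf{lo}(c).$$

We now fix the constants in order.

1. Replace $x$ and $y$ by rational vectors, keeping $\|y\|=1$, so that these two values change by at most $\epsilon/3$. This is possible because rational points are dense on the unit circle.
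2. Choose $\delta$ so that the errors in Lemma 6 change $\|r_P\|^2$ by at most $\epsilon/3$. This fixes a bound on $\|X\|$.
3. Choose $\alpha_0$ so that the error in Lemma 7 is at most $\epsilon/3$ for all $\alpha\in[\alpha_0,1)$.

Every $P$ arises from some $\mathcal S$. So Yes instances have $\mathsf{OPT}\ge\mathsf{hi}(c)-\epsilon$, and No instances have $\mathsf{OPT}\le\mathsf{lo}(c)+\epsilon$. □

### C. Proof of Theorem 4

It is NP-hard to decide whether a graph on $n$ vertices has a cut with at least $K$ edges, where $1\le K\le n^2$ [19]. Let $\Lambda$ be the Laplacian of the graph. Then $\Lambda\succeq0$ and $\Lambda\mathbf1=0$, and $u^\top\Lambda u$ is the size of the cut given by $u\in\{0,1\}^n$.

We may assume that $1/\epsilon$ is an integer. Let $1/\eta$ be an integer that is a sufficiently large polynomial in $n$. The notation $O^*$ hides factors polynomial in $n$ that do not depend on $\eta$ or $\mathcal S$.

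*(1) Attributes.* In the space with orthonormal basis $e_0,\dots,e_n,f_1,\dots,f_n$, define
$$A_i=e_i\ \ (0\le i\le n),\qquad B_j=f_j-\eta\sum_{i=1}^n\Lambda_{ij}e_i\ \ (1\le j\le n),\qquad y^\circ=\sum_{i=0}^ne_i .$$
Let $G$ be the Gram matrix of the $2n+1$ attribute vectors. Let $b^\circ$ list their inner products with $y^\circ$, which are 1 for each $A_i$ and 0 for each $B_j$. Define $Q$ as in Appendix A, and put
$$H^\circ=QGQ+(I-Q^2)\,\mathrm{diag}(G),\qquad\theta^\circ=(H^\circ)^{-1}Qb^\circ .$$
Let $Q_A$ and $Q_B$ be the blocks of $Q$ for $A_1,\dots,A_n$ and $B_1,\dots,B_n$. Up to $O^*(\eta^2)$, the matrix $H^\circ$ is the identity plus an off-diagonal block $-\eta Q_A\Lambda Q_B$ and its transpose. So the $B$-part of $\theta^\circ$ is $\eta Q_B\Lambda Q_A^2\mathbf1+O^*(\eta^2)$. The coefficient of $A_0$ is its entry $q\in\{q_0,q_1\}$ of $Q$.

*(2) A test vector.* Let $\chi=(q_0-q_1)(q_0^2-q_1^2)>0$. Let $g$ have entry $-\eta\chi(K-\frac12)/q_1$ at $A_0$, entry 0 at every other $A_i$, and entry 1 at every $B_j$. Let $u,v\in\{0,1\}^n$ indicate which of $A_1,\dots,A_n$ and $B_1,\dots,B_n$ are cleaned. Since $\Lambda\mathbf1=0$,
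$$\langle g,\theta^\circ\rangle=\eta\chi\Bigl(v^\top\Lambda u-\bigl(K-\tfrac12\bigr)\frac q{q_1}\Bigr)+O^*(\eta^2).\tag{7}$$

*(3) The table.* The label $Y$ takes values $\pm1$, and a random tuple is drawn as follows.

- With probability $\epsilon$, choose a coordinate $i$ and a sign $s$ uniformly. The attribute values are $s$ times the $i$-th coordinates of the attribute vectors. The label has mean $\eta s\,y^\circ[i]$.
- Otherwise, choose $Y$ uniformly, and let the attribute values be $\eta^3Yg$. Call these the *bulk* tuples.

All probabilities have a common denominator of polynomial size, so this distribution is a table of polynomial size.

*(4) Training.* Let $\tilde x$ be the noisy attribute vector. Its joint law with $Y$ is invariant under negation, so the optimal intercept is 0. With $p=\epsilon/(2n+1)$, we have
$$H:=\mathbb E[\tilde x\tilde x^\top]=pH^\circ+O^*(\eta^6),\qquad\mathbb E[Y\tilde x]=p\eta\,Qb^\circ+O^*(\eta^3).$$
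The gradient of the logistic loss is $\frac12\mathbb E\bigl[(\tanh(\langle\theta,\tilde x\rangle/2)-Y)\tilde x\bigr]$. At $\theta=2\eta\theta^\circ$ it equals
$$\tfrac12\bigl(\eta H\theta^\circ-\mathbb E[Y\tilde x]\bigr)+O^*(\eta^3)=O^*(\eta^3).$$
There is a ball around 0, of inverse-polynomial radius independent of $\eta$, on which $|\langle\theta,\tilde x\rangle|\le1$ always holds. On this ball the Hessian is at least $H/8\succeq(p/16)I$. The loss is strictly convex, so its unique minimizer is $\theta=2\eta\theta^\circ+O^*(\eta^3)$.

The bracket in (7) is therefore also the leading factor of $\langle g,\theta\rangle$. When its absolute value is at least $1/2$, it determines the sign of $\langle g,\theta\rangle$.

*(5) Correctness.* A bulk tuple has score $\eta^3Y\langle g,\theta\rangle$, and each class contains half of the bulk tuples. Recall that the $F_1$ of a class is $2\,\mathrm{TP}/(2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$. If $\langle g,\theta\rangle>0$, all bulk tuples are classified correctly, and both classes have $F_1\ge1-\epsilon$. If $\langle g,\theta\rangle<0$, all bulk tuples are misclassified, and both classes have $F_1\le\epsilon$.

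$\Rightarrow$ Suppose that a cut with at least $K$ edges exists. Let $u=v$ be its indicator, and leave $A_0$ uncleaned. The bracket is at least $1/2$, so the macro-$F_1$ is at least $1-\epsilon$.

$\Leftarrow$ Suppose that $\mathcal S$ has macro-$F_1$ above $\epsilon$. Then the integer $v^\top\Lambda u$ is at least $K$, since otherwise the bracket is at most $-1/2$. By Cauchy–Schwarz, $\max(u^\top\Lambda u,\,v^\top\Lambda v)\ge K$. So $u$ or $v$ is a cut with at least $K$ edges. □

### D. Explicit dirty tables

Theorems 3 and 4 remain true when the input lists a dirty training table, the output of CR on it, and a clean validation table.

Take a prime $p>d$ of polynomial size. Make one copy of each tuple for every pair $(a,b)\in\mathbb Z_p^2$. In that copy, let the residue $aj+b \bmod p$ decide whether cell $j$ is overwritten, from which tuple, and whether CR restores it. The probabilities are rounded to multiples of $1/p$.

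These residues are uniform and pairwise independent. So for every $\mathcal S$, the first and second moments of the training table are within $\mathrm{poly}/p$ of their values in Section II.

The least-squares fit depends only on these moments. The gradient and Hessian estimates in Appendix C use only these moments and the bound on the entries. In both constructions the entries are polynomially bounded, and the moment matrices have inverse-polynomial least eigenvalue. Thus the estimates of the fitted parameters, including the intercept, change by at most $\mathrm{poly}/p$.

Choose $p$ large enough that this change is negligible compared with $\epsilon$ in Theorem 3, and with the bulk scores, which have order at least $\eta^5$, in Theorem 4. □
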